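\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Learn and Control while Switching:\\ A Short Proof of Stability and Sublinear Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chekan and Langbort proposed an optimistic algorithm for Linear Quadratic (LQ) control of an unknown plant whose set of active actuators is switched $ns$ times in $T$ steps. Their main theorem bounds its regret by $\bar{\cO}(\sqrt T)+\cO(ns\sqrt T)$ and states that it improves on applying the basic optimistic algorithm repeatedly. We give a short, self-contained proof for the same algorithm and tuning, and obtain the stronger bound $\bar{\cO}(\sqrt T+ns)$. The proof uses neither the dual semidefinite program nor sequential strong stability, and it needs a single confidence event for all modes. We also give the comparison with the naive strategy a precise form, including a lower bound on the regret of restarting.
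\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{plant} with redundant actuators can be driven by different subsets of them at different times. This happens when a faulty actuator is bypassed in Fault Tolerant Control (FTC), when a time-triggered protocol dictates which inputs are reachable, and when the active set is varied for Moving Target Defense (MTD). If the plant is unknown, data gathered in one mode should remain useful in the next. The Learn and Control while Switching Algorithm (LCSA) of Chekan and Langbort \cite{CL} therefore keeps a central confidence ellipsoid for the whole plant and projects it onto each new mode. It obtains its gains from the relaxed semidefinite program (SDP) of Cohen, Koren and Mansour \cite{CKM}. The analysis leading to the main result \cite[Theorem~5]{CL} takes more than a dozen lemmas, several of which defer to \cite{CKM}. It passes through the dual SDP, a comparison of successive dual solutions, sequential strong stability, a confidence bound for each epoch and a four-term regret decomposition.

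We replace this analysis with two observations. First, projection commutes with the least-squares update, so the estimator of the active mode is at all times a block of the central one. One confidence event and one log-determinant then serve the whole horizon, and the factor $ns$ in front of $\sqrt T$ disappears. Second, pairing the constraint of the primal SDP with the \emph{true} Riccati matrix bounds the excess cost of the computed gain. This one inequality yields both stability and regret.

For switched systems, the dwell-time argument we use is classical \cite{HM}. Later work \cite{CEL} learns gains and dwell times together, which is a different problem. Our first observation is a form of a fact familiar in Kalman filtering: measurements that involve only some variables can be processed on the marginal of those variables (see, e.g., \cite{GN}).

For a single mode, $\sqrt T$ regret through Optimism in the Face of Uncertainty (OFU) is due to Abbasi-Yadkori and Szepesv\'ari \cite{AS}. The self-normalized bound, the determinant-doubling rule and the log-determinant sum come from \cite{AS,APS}. The perturbation estimate that makes the SDP optimistic comes from \cite{CKM}. We reprove what we need of these. Measuring excess cost by completing the square is standard (see, e.g., \cite{FGKM}), and a common Lyapunov function is used for certainty-equivalent control in \cite{SF}. Other optimistic algorithms are analyzed in \cite{AL,CL2,Bartos}. Closest to our second observation is the work of Hutchinson, Jiang and Alizadeh \cite{HJA}, who also avoid the dual SDP. They track the state covariance, and to do so they modify the algorithm with delayed data, slowly varying policies and randomized inputs. We leave the algorithm as it is.

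Section~\ref{sec:prob} states the problem and Section~\ref{sec:prelim} collects background. Section~\ref{sec:alg} describes LCSA and states the two observations. Section~\ref{sec:perf} gives the stability and regret theorems, and Section~\ref{sec:ext} treats switching decided online. The main proofs are in Appendix~\ref{app:main}, and two routine verifications are in Appendix~\ref{app:supp}.

\section{Problem Statement}\label{sec:prob}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_P^2=x^\top Px$ and $A\bullet B=\Tr(A^\top B)$. Constants in $\cO(\cdot)$ depend on the dimensions, on $\|x_0\|$ and on the constants in Assumptions~\ref{as:noise} and~\ref{as:bounds}. They do not depend on the horizon $T\ge2$, the confidence parameter $\delta\in(0,1/3)$ or the schedule. The symbol $\bar{\cO}$ also hides powers of $L=\log(2nT/\delta)>2$.

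The plant has $n$ states and $m$ actuators. With $d=n+m$ and unknown $\Theta_*=(A_*,B_*)^\top\in\mathbb R^{d\times n}$, it evolves as
\[
x_{t+1}=\Theta_*^\top z_t+\omega_{t+1},\qquad z_t=\begin{pmatrix}x_t\\u_t\end{pmatrix}.
\]
A mode $i$ is a set of actuators whose columns $B_*^i$ make $(A_*,B_*^i)$ controllable. In mode $i$ the other inputs are zero. Let $E_i$ consist of the columns of $I_d$ that belong to the state and to the active inputs $u_t^i$. Then
\[
z_t=E_iz_t^i,\qquad z_t^i=\begin{pmatrix}x_t\\u_t^i\end{pmatrix},\qquad \Theta_*^i=E_i^\top\Theta_*,\qquad E_i^\top E_i=I .
\]
The cost is $c_t=\|z_t^i\|_{H^i}^2$ with known $H^i=\diag(Q,R^i)$, and $J^i$ is the optimal average cost of mode $i$. The active mode $i(t)$ is constant on each \emph{epoch} $[\tau_k,\tau_{k+1})$, where $0=\tau_1<\dots<\tau_{ns}<\tau_{ns+1}=T$.

\begin{assumption}\label{as:noise}
States and inputs are adapted to a filtration $(\mathcal F_t)$. With $\E_t=\E[\,\cdot\mid\mathcal F_t]$, we have $\E_t\omega_{t+1}=0$ and $\E_t\omega_{t+1}\omega_{t+1}^\top=\sigma^2I\succ0$. Each coordinate satisfies $\E_te^{a\omega_{t+1,j}}\le e^{a^2\sigma_\omega^2/2}$ for all real $a$.
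\end{assumption}

\begin{assumption}\label{as:bounds}
For known $\alpha_0,\vartheta,\nu>0$, every mode satisfies $H^i\succeq\alpha_0I$, $\|\Theta_*^i\|\le\vartheta$ and $J^i\le\nu$.
\end{assumption}

\begin{assumption}\label{as:dwell}
Let $\kappa^2=2\nu/(\alpha_0\sigma^2)$, $\gamma=1/(2\kappa^2)$ and $\chi\in(0,1)$. Every epoch except possibly the last has length at least\footnote{Theorem~4 of \cite{CL} prints $\gamma=1/(2\kappa)$. We read this as a misprint: its proof uses $\gamma$ as a lower bound on the rates $1/(2\kappa_i^2)$ of \cite[Theorem~3]{CL}, where $\kappa=\max_i\kappa_i$.}
\[
\tau_{\rm MAD}=\left\lceil\frac{\log\kappa-\log(1-\chi)}{-\log(1-\gamma)}\right\rceil .
\]
\end{assumption}

As in \cite[Theorem~5]{CL}, time starts after the warm-up phase, whose cost is not counted. That phase supplies the initial state $x_0$ and an estimate $\Theta_0$ with
\[
\|\Theta_0-\Theta_*\|_F\le\epsilon,\qquad \lambda\epsilon^2\le1,
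\]
where $\lambda$ is the regularization parameter. We treat $x_0$ and $\Theta_0$ as given. The quantity bounded with high probability, there and here, is the realized regret
\[
R_T=\sum_{t=0}^{T-1}\big(c_t-J^{i(t)}\big).
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{The LQR problem of one mode}
We use the following textbook facts \cite{Bert}. Mode $i$ has a Riccati matrix $P^i\succeq Q$ and a stabilizing optimal gain $K_*^i$, and $J^i=\sigma^2\Tr P^i$. Hence
\begin{equation}\label{eq:P}
P^i\succeq\alpha_0I,\qquad \Tr P^i\le\alpha_0\kappa^2/2,\qquad \kappa^2\ge2n .
\end{equation}
The stationary covariance $\Sigma_*$ of $z^i$ under $K_*^i$ satisfies
\begin{equation}\label{eq:stat}
(\Sigma_*)_{xx}=\Theta_*^{i\top}\Sigma_*\Theta_*^i+\sigma^2I,\qquad H^i\bullet\Sigma_*=J^i .
\end{equation}
Put $G^i=H^i+\Theta_*^iP^i\Theta_*^{i\top}-\diag(P^i,0)$. The Riccati equation says that, for $z=(x^\top,u^\top)^\top$,
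\begin{equation}\label{eq:square}
z^\top G^iz=\|u-K_*^ix\|^2_{R^i+B_*^{i\top}P^iB_*^i}\ge\alpha_0\|u-K_*^ix\|^2 .
\end{equation}
In particular $G^i\succeq0$ and $G^i_{uu}\succeq\alpha_0I$. By the definition of $G^i$, any input applied in mode $i$ satisfies
\begin{equation}\label{eq:bellman}
c_t-J^i=\|x_t\|_{P^i}^2-\E_t\|x_{t+1}\|_{P^i}^2+\|z_t^i\|_{G^i}^2 .
\end{equation}

\subsection{System identification}
The central estimator uses the data of all modes:
\[
V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad
\hat\Theta_t=V_t^{-1}\Big(\lambda\Theta_0+\sum_{s<t}z_sx_{s+1}^\top\Big).
\]
Let $\ell_t=\log\det(V_t/\lambda)$ and $g(a)=\sigma_\omega\sqrt{2n(\log(n/\delta)+a)}$. Put $r_0=\lambda\epsilon^2$ and $r_t=(g(\ell_t)+\sqrt{r_0})^2$ for $t\ge1$. The central ellipsoid is
\[
\mathcal C_t=\big\{\Theta:\|V_t^{1/2}(\Theta-\hat\Theta_t)\|_F^2\le r_t\big\}.
\]

\begin{lemma}[\cite{AS,APS}]\label{lem:conf}
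With probability at least $1-\delta$, $\Theta_*\in\mathcal C_t$ for all $t\ge0$.
\end{lemma}

\subsection{Projection of the confidence ellipsoid}
The image of $\mathcal C_t$ under $\Theta\mapsto E_i^\top\Theta$ is an ellipsoid with center $E_i^\top\hat\Theta_t$ and the same $r_t$. Its matrix is the Schur complement of the inactive block of $V_t$, which by block inversion is $(E_i^\top V_t^{-1}E_i)^{-1}$.

\section{Projection-Based Strategy}\label{sec:alg}

\subsection{Main steps of the algorithm}
In epoch $k$, with mode $i$, LCSA \cite[Algorithm~2]{CL} acts as follows.
\begin{enumerate}
\item At time $\tau_k$ it projects, setting $V^i_{\tau_k}=(E_i^\top V_{\tau_k}^{-1}E_i)^{-1}$, $\hat\Theta^i_{\tau_k}=E_i^\top\hat\Theta_{\tau_k}$ and $r^i_{\tau_k}=r_{\tau_k}$.
\item At later times of the epoch it runs least squares from this starting point:
\begin{gather*}
V_t^i=V^i_{\tau_k}+\sum_{s=\tau_k}^{t-1}z_s^iz_s^{i\top},\qquad
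\hat\Theta_t^i=(V_t^i)^{-1}\Big(V^i_{\tau_k}\hat\Theta^i_{\tau_k}+\sum_{s=\tau_k}^{t-1}z_s^ix_{s+1}^\top\Big),\\
\sqrt{r_t^i}=g\big(\log(\det V_t^i/\det V^i_{\tau_k})\big)+\sqrt{r_{\tau_k}} .
\end{gather*}
\item It \emph{updates} the gain at $\tau_k$, and again whenever $\det V_t^i$ exceeds twice its value at the last update. To do so it sets $\mu=r_t^i+(1+r_t^i)\vartheta\|V_t^i\|^{1/2}$, solves\footnote{We write $\Sigma\succeq0$, as in \cite{CKM}. With the strict inequality printed in \cite{CL}, the minimum need not be attained. If this step is undefined, set $K=0$. On the event of Theorem~\ref{thm:stab} this never happens.}
\begin{equation}\label{eq:sdp}
\min_{\Sigma\succeq0}\ H^i\bullet\Sigma\quad\text{s.t.}\quad
\Sigma_{xx}\succeq\hat\Theta_t^{i\top}\Sigma\hat\Theta_t^i+\sigma^2I-\mu\big(\Sigma\bullet(V_t^i)^{-1}\big)I,
\end{equation}
and takes $K=\Sigma_{ux}\Sigma_{xx}^{-1}$.
\item At every step it applies $u_t^i=Kx_t$ and adds $(z_t,x_{t+1})$ to the central estimator.
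\end{enumerate}

\subsection{Projection step}
Although LCSA projects only at switch times, its estimator remains the projection of the central one.

\begin{lemma}\label{lem:proj}
At every time $t$ of epoch $k$, with mode $i$,
\begin{equation}\label{eq:proj}
(V_t^i)^{-1}=E_i^\top V_t^{-1}E_i,\qquad \hat\Theta_t^i=E_i^\top\hat\Theta_t .
\end{equation}
Consequently $\lambda I\preceq V_t^i\preceq\|V_t\|I$, $\ \log(\det V_t^i/\det V_{\tau_k}^i)=\ell_t-\ell_{\tau_k}$, and $r_t\le r_t^i\le4r_t$.
\end{lemma}

\subsection{Control design}
The next lemma is all we need to know about the SDP. We drop the indices $i$ and $t$, so all matrices in it belong to the active mode.

\begin{lemma}\label{lem:sdp}
Suppose that at an update $\|(\hat\Theta-\Theta_*)^\top z\|^2\le r\|z\|_{V^{-1}}^2$ for all $z$, that $V\succeq\lambda I$, and that $4\kappa^6\mu\le\lambda$. Then \eqref{eq:sdp} has a minimizer, and every minimizer has $\Sigma_{xx}\succ0$. The matrices $M=\binom IK$ and $N=M^\top V^{-1}M$ satisfy
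\begin{equation}\label{eq:key}
\|M\|_F\le\kappa,\qquad \Tr(M^\top GM)\le\alpha_0\kappa^4\mu\Tr N\le\alpha_0/4 .
\end{equation}
\end{lemma}

\subsection{Regularization parameter}
Define the deterministic quantities
\begin{gather*}
w^2=2n\sigma_\omega^2L,\qquad X=2\kappa^4(\|x_0\|+w),\qquad v=\lambda+4\kappa^{10}(\|x_0\|^2+Tw^2),\\
\rho=16n\sigma_\omega^2\big(\log(n/\delta)+d\log(v/\lambda)\big)+8\lambda\epsilon^2,\qquad
\mu_*=\rho+(1+\rho)\vartheta\sqrt v .
\end{gather*}
The numbers $w,X,v,\rho,\mu_*$ will bound $\|\omega_t\|$, $\|x_t\|$, $\|V_t\|$, $r_t^i$ and $\mu$, respectively. We call $\lambda$ \emph{admissible} if $\max\{1,4\kappa^6\mu_*\}\le\lambda\le T$. In that case
\begin{equation}\label{eq:orders}
X^2=\cO(L),\qquad \log(v/\lambda)=\cO(L),\qquad \mu_*=\cO(\sqrt T L^{3/2}).
\end{equation}

\begin{proposition}\label{prop:tuning}
The value of $\lambda$ prescribed in \cite{CL} is admissible as soon as $\kappa^4\le\lambda\le T$ and $\|x_0\|^2\le\sigma_\omega^2T$.
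\end{proposition}

That value is of order $\sqrt T$ up to logarithms. The conditions therefore hold once $T$ exceeds a polynomial in the problem data and $\log(1/\delta)$. The proofs in \cite{CL} likewise take $1\le\lambda\le T$ and $T$ large relative to $x_0$.

\section{Performance Analysis}\label{sec:perf}
Throughout this section Assumptions~\ref{as:noise}--\ref{as:dwell} hold and $\lambda$ is admissible.

\subsection{Stability analysis}
Let $\mathcal E$ be the event that $\Theta_*\in\mathcal C_t$ for all $t$ and $\|\omega_t\|\le w$ for $1\le t\le T$. Each noise coordinate exceeds $\sigma_\omega\sqrt{2L}$ in absolute value with probability at most $2e^{-L}=\delta/(nT)$. With Lemma~\ref{lem:conf}, this gives $\Pr(\mathcal E)\ge1-2\delta$.

\begin{theorem}\label{thm:stab}
On $\mathcal E$, the hypotheses of Lemma~\ref{lem:sdp} hold at every update, with $\mu\le\mu_*$. Moreover, $\|x_t\|\le X$ and $\|V_t\|\le v$ for all $t\le T$.
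\end{theorem}

\subsection{Regret bound analysis}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] With probability at least $1-3\delta$, LCSA has regret
\[
R_T\le\cO\big(\sqrt T\,L^{7/2}+ns\,L^2\big).
\]
\item[(ii)] Let $\bar V_t^i=\lambda I+\sum_{s<t,\ i(s)=i}z_s^iz_s^{i\top}$ be the matrix built from the same trajectory without sharing data between modes. Then $V_t^i\succeq\bar V_t^i$ whenever mode $i$ is active.
\item[(iii)] Consider any strategy with $T_w$ prescribed warm-up steps, at each of which it plays a feedback term plus fresh independent $\mathcal N(0,\sigma_\eta^2I)$ noise. With probability at least $1-2\delta$, its regret is at least
\[
\min\{\nu,\alpha_0\sigma_\eta^2/8\}\,T_w-\cO\big(ns+\sqrt{T/\delta}\big),
\]
where the constant may also depend on $\sigma_\eta$.
\end{enumerate}
\end{theorem}

Part (i) implies the bound $\bar{\cO}(\sqrt T)+\cO(ns\sqrt T)$ of \cite[Theorem~5]{CL}. Indeed, $ns\,L^2\le ns\sqrt T$ if $L^2\le\sqrt T$, and otherwise $ns\,L^2\le TL^2\le\sqrt TL^4$. Running the algorithm with $\delta/3$ gives probability $1-\delta$.

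The same theorem calls LCSA more efficient than the naive strategy, without defining the term. It cannot mean a strict gain on every schedule, because the two strategies coincide on a single fully actuated epoch. Two naive strategies appear in \cite{CL}, and we treat both.

The first learns each mode separately. The argument of \cite{CL} for this case rests on the matrix inequality (ii). It goes on to infer an inclusion of ellipsoids from a comparison of determinants. That inference is not valid, and we do not claim the inclusion.

The second restarts the algorithm of \cite{CKM} at each switch, with a warm-up whose length is at least of the order of the square root of the epoch length. Here (iii) separates the regrets themselves. For $ns\ge2$ equal epochs we have $T_w=\Omega(\sqrt{ns\,T})$. So for fixed $\delta$ and $L^7\ll ns\ll T/L^4$, restarting has regret $\Omega(\sqrt{ns\,T})$, while the bound in (i) is $o(\sqrt{ns\,T})$. A bound of order $ns\sqrt T$ could not show this.

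\section{The MTD and FTC Scenarios}\label{sec:ext}
In these applications the switches are decided online. The proofs of Theorem~\ref{thm:stab} and of Theorem~\ref{thm:main}(i)--(ii) use only that the switching decision at time $t$ is $\mathcal F_t$-measurable and that Assumption~\ref{as:dwell} holds. They therefore cover any causal switching rule that respects the dwell time, with $ns$ the realized number of epochs.

\section{Summary and Conclusion}
LCSA runs a single least-squares estimator, and the true Riccati matrix of each mode is a Lyapunov matrix for all the gains it uses in that mode. These two facts give a short proof of its regret guarantee. They also show that each switch adds only a polylogarithmic amount to the regret bound.

\appendices
\section{Further Analysis}\label{app:main}

\subsection{Projection}
\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $e_t=z_t^\top V_t^{-1}z_t$. The central estimator obeys the recursions
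\[
V_{t+1}^{-1}=V_t^{-1}-\frac{V_t^{-1}z_tz_t^\top V_t^{-1}}{1+e_t},\qquad
\hat\Theta_{t+1}=\hat\Theta_t+V_{t+1}^{-1}z_t\big(x_{t+1}-\hat\Theta_t^\top z_t\big)^\top .
\]
The pair $((V_t^i)^{-1},\hat\Theta_t^i)$ obeys the same recursions with $z_t^i$ in place of $z_t$. Substituting $z_t=E_iz_t^i$ shows that $(E_i^\top V_t^{-1}E_i,E_i^\top\hat\Theta_t)$ does too. These two pairs agree at $\tau_k$, which proves \eqref{eq:proj}.

The bounds on $V_t^i$ follow from $E_i^\top E_i=I$. By \eqref{eq:proj} we have $z_t^{i\top}(V_t^i)^{-1}z_t^i=e_t$. So step $t$ multiplies both $\det V_t$ and $\det V_t^i$ by $1+e_t$, which gives the determinant identity. Finally, $r_t^i=r_t$ if $t=\tau_k$ or $k=1$. Otherwise $\sqrt{r_t^i}=g(\ell_t-\ell_{\tau_k})+g(\ell_{\tau_k})+\sqrt{r_0}$, and the sum of the first two terms lies between $g(\ell_t)$ and $2g(\ell_t)$.
\end{proof}

\subsection{Properties of the relaxed SDP}
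\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
\emph{Optimism.} Since $\|\Theta_*^\top z\|\le\vartheta\|V\|^{1/2}\|z\|_{V^{-1}}$ and $2\sqrt r\le1+r$,
\[
\|\hat\Theta^\top zz^\top\hat\Theta-\Theta_*^\top zz^\top\Theta_*\|
\le\big(r+2\sqrt r\,\vartheta\|V\|^{1/2}\big)\|z\|_{V^{-1}}^2\le\mu\|z\|_{V^{-1}}^2 .
\]
Summing over rank-one terms gives $\|\hat\Theta^\top\Sigma\hat\Theta-\Theta_*^\top\Sigma\Theta_*\|\le\mu\,\Sigma\bullet V^{-1}$ for every $\Sigma\succeq0$. Thus the matrix $\Sigma_*$ of \eqref{eq:stat} is feasible. As $H\succ0$, a minimizer exists. Every minimizer $\Sigma$ satisfies
\begin{equation}\label{eq:feas}
H\bullet\Sigma\le J,\qquad
\Sigma_{xx}\succeq\Theta_*^\top\Sigma\Theta_*+\big(\sigma^2-2\mu\,\Sigma\bullet V^{-1}\big)I .
\end{equation}
The first inequality gives $\Tr\Sigma\le\nu/\alpha_0=\kappa^2\sigma^2/2$. Hence $2\mu\,\Sigma\bullet V^{-1}\le\kappa^2\sigma^2\mu/\lambda\le\sigma^2/2$, and
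\begin{equation}\label{eq:Sxx}
\tfrac12\sigma^2I\preceq\Sigma_{xx}\preceq\tfrac12\kappa^2\sigma^2I .
\end{equation}
Write $\Sigma=M\Sigma_{xx}M^\top+\diag(0,U)$, where $U\succeq0$ is the Schur complement of $\Sigma_{xx}$. Then $\frac12\sigma^2\|M\|_F^2\le\Tr\Sigma$, so $\|M\|_F\le\kappa$.

\emph{Pairing with $P$.} Take the inner product of the second inequality in \eqref{eq:feas} with $P$ and use $\sigma^2\Tr P=J$. With the first inequality and \eqref{eq:P}, this gives
\[
G\bullet\Sigma\le H\bullet\Sigma-J+2\mu(\Tr P)\,V^{-1}\bullet\Sigma\le\alpha_0\kappa^2\mu\,V^{-1}\bullet\Sigma .
\]
So $(G-\alpha_0\kappa^2\mu V^{-1})\bullet\Sigma\le0$. The $uu$ block of the matrix in parentheses is at least $\alpha_0(1-\kappa^2\mu/\lambda)I\succeq0$. We may therefore drop $U$, and obtain
\[
(M^\top GM)\bullet\Sigma_{xx}\le\alpha_0\kappa^2\mu\,N\bullet\Sigma_{xx}.
\]
Both $M^\top GM$ and $N$ are positive semidefinite, so \eqref{eq:Sxx} yields $\Tr(M^\top GM)\le\alpha_0\kappa^4\mu\Tr N$. This is at most $\alpha_0/4$ because $\Tr N\le\kappa^2/\lambda$.
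\end{proof}

\subsection{Stability analysis}
\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We use induction on $t$. Suppose the hypotheses of Lemma~\ref{lem:sdp} held at all updates before time $t$. By the definition of $G$, \eqref{eq:key} and \eqref{eq:P}, each closed-loop matrix $\Theta_*^{i\top}M$ used so far satisfies
\[
\|\Theta_*^{i\top}Mx\|_{P^i}^2=\|x\|_{P^i}^2-\|Mx\|_{H^i}^2+\|Mx\|_{G^i}^2
\le\|x\|_{P^i}^2-\tfrac34\alpha_0\|x\|^2\le(1-3\gamma)\|x\|_{P^i}^2 .
\]
Note that $1-3\gamma\le(1-\gamma)^3$. By \eqref{eq:P}, a product of $j$ consecutive closed-loop matrices within one epoch thus has norm at most $(\kappa/\sqrt2)(1-\gamma)^{3j/2}$. If $j\ge\tau_{\rm MAD}$, then $\kappa(1-\gamma)^j\le1$ and this norm is at most $(1-\gamma)^{j/2}$.

The switch times cut any time interval into pieces, and only the first and last can be shorter than $\tau_{\rm MAD}$. So every product of $j$ consecutive closed-loop matrices before time $t$ has norm at most
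\[
h_j=\tfrac12\kappa^2(1-\gamma)^{j/2},\qquad\text{and}\qquad\sum_{j\ge0}h_j\le\kappa^2/\gamma=2\kappa^4 .
\]
With $\omega_0:=x_0$, we get $\|x_s\|\le\sum_{j=0}^sh_j\|\omega_{s-j}\|\le X$ for all $s\le t$. Young's convolution inequality also gives $\sum_{s\le t}\|x_s\|^2\le4\kappa^8(\|x_0\|^2+Tw^2)$. Since $\|z_s\|\le\kappa\|x_s\|$ for $s<t$, it follows that $\|V_t\|\le v$ and $\ell_t\le d\log(v/\lambda)$.

Now suppose $t$ is an update time. Lemma~\ref{lem:proj} gives $\lambda I\preceq V_t^i\preceq vI$ and $r_t^i\le4r_t\le\rho$. Hence $\mu\le\mu_*\le\lambda/(4\kappa^6)$. The same lemma and $\Theta_*\in\mathcal C_t$ give
\[
\|(\hat\Theta_t^i-\Theta_*^i)^\top z\|^2=\|(\hat\Theta_t-\Theta_*)^\top E_iz\|^2
\le r_t\|E_iz\|_{V_t^{-1}}^2\le r_t^i\|z\|^2_{(V_t^i)^{-1}} .
\]
So the hypotheses of Lemma~\ref{lem:sdp} hold at $t$ as well.
\end{proof}

\subsection{Regret bound analysis}
Write $P_t,G_t,J_t$ for the quantities of mode $i(t)$, and put $y_t=\Theta_*^\top z_t$. For a symmetric $\mathcal F_t$-measurable matrix $S$, define
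\begin{equation}\label{eq:xi}
\xi_t(S)=x_{t+1}^\top Sx_{t+1}-\E_t\,x_{t+1}^\top Sx_{t+1}
=2y_t^\top S\omega_{t+1}+\omega_{t+1}^\top S\omega_{t+1}-\sigma^2\Tr S .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $M_t,N_t$ be the matrices $M,N$ of the latest update, so that $z_t^i=M_tx_t$. Put
\[
\beta=\alpha_0\kappa^4\mu_*X^2/\sigma^2,\qquad S_t=P_t-\beta N_t .
\]
By \eqref{eq:orders} and admissibility, $\beta=\cO(\sqrt TL^{5/2})$ and $\beta/\lambda=\cO(L)$. In particular $\|S_t\|=\cO(L)$ whenever $\|M_t\|_F\le\kappa$. On $\mathcal E$, Theorem~\ref{thm:stab} gives $\ell_T=\cO(L)$ and, by \eqref{eq:key},
\[
\|z_t^i\|_{G_t}^2\le X^2\Tr(M_t^\top G_tM_t)\le\beta\sigma^2\Tr N_t\le\beta\,\E_t\|x_{t+1}\|_{N_t}^2 .
\]
Inserting this in \eqref{eq:bellman} and summing, we find on $\mathcal E$ that
\begin{equation}\label{eq:decomp}
R_T\le\sum_{t<T}\big(x_t^\top S_tx_t-x_{t+1}^\top S_tx_{t+1}\big)+\beta\sum_{t<T}\|x_t\|_{N_t}^2+\sum_{t<T}\xi_t(S_t).
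\end{equation}

\emph{First sum.} It telescopes between updates, leaving $\cO(LX^2)=\cO(L^2)$ per update. By Lemma~\ref{lem:proj}, at each update that is not a switch time, $\det V_t$ has doubled since the previous update. So there are at most $ns+\ell_T/\log2$ updates, and the sum is $\cO(ns\,L^2+L^3)$.

\emph{Second sum.} Let $s\le t$ be the latest update. The eigenvalues of $(V_s^i)^{-1}V_t^i$ are at least $1$ and have product at most $2$, so $V_t^i\preceq2V_s^i$. By \eqref{eq:proj}, this gives $\|x_t\|_{N_t}^2\le2e_t$, where $e_t=z_t^\top V_t^{-1}z_t\le\kappa^2X^2/\lambda$. Now $e_t\le(1+e_t)\log(1+e_t)$ and $\sum_{t<T}\log(1+e_t)=\ell_T$. Hence the second term of \eqref{eq:decomp} is at most
\[
2\beta(1+\kappa^2X^2/\lambda)\,\ell_T=\cO(\sqrt TL^{7/2}).
\]

\emph{Third sum.} Let $\xi_t'$ be $\xi_t(S_t)$ times the indicator of the event $\{\|M_t\|_F\le\kappa,\ \|x_t\|\le X\}\in\mathcal F_t$. These are martingale differences, and they equal $\xi_t(S_t)$ on $\mathcal E$. Write $|Y|_q=(\E|Y|^q)^{1/q}$. Burkholder's inequality \cite{Burk}, followed by Minkowski's, states that martingale differences satisfy
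\[
\Big|\sum_t\xi_t'\Big|_q\le(q-1)\Big(\sum_t|\xi_t'|_q^2\Big)^{1/2},\qquad q\ge2 .
\]
Take $q=L$. Sub-Gaussianity gives $(\E\|\omega_{t+1}\|^{2q})^{1/q}=\cO(q)$, and $\|y_t\|\le\vartheta\kappa X$ where the indicator is one. So $|\xi_t'|_q=\cO(L^2)$ by \eqref{eq:xi}. By Markov's inequality, $\sum_t\xi_t'\le e\,|\sum_t\xi_t'|_q=\cO(\sqrt TL^3)$ except with probability $e^{-L}\le\delta$.

Adding the three bounds proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We have $V_t\succeq E_i\bar V_t^iE_i^\top$, because $I\succeq E_iE_i^\top$ and the data of other modes add positive semidefinite terms. Multiply by $E_i^\top V_t^{-1}$ on the left and by its transpose on the right. By \eqref{eq:proj}, the result is $(V_t^i)^{-1}\succeq(V_t^i)^{-1}\bar V_t^i(V_t^i)^{-1}$, that is, $V_t^i\succeq\bar V_t^i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $a=2/\kappa^2\in(0,1]$. For $t$ in epoch $k$, with mode $i$, \eqref{eq:P}, \eqref{eq:square} and \eqref{eq:bellman} give two lower bounds:
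\begin{align*}
c_t&\ge J_t+\|x_t\|_{P_t}^2-\|x_{t+1}\|_{P_t}^2+\xi_t(P_t)+\alpha_0\|u_t^i-K_*^ix_t\|^2,\\
c_t&\ge a\|x_t\|_{P_t}^2+\alpha_0\|u_t^i\|^2 .
\end{align*}
Average them with weights $\theta_t$ and $1-\theta_t$, where $1-\theta_t=(1-a)^{\tau_{k+1}-1-t}$. Within the epoch $\theta_t+a(1-\theta_t)=\theta_{t-1}$, and $\theta_t=0$ at its last step. So the terms $\|\cdot\|_{P_t}^2$ telescope to a nonnegative quantity. Also $\sum_t(1-\theta_t)J_t\le\nu/a$ over each epoch. By convexity of $\|\cdot\|^2$,
\begin{equation}\label{eq:lower}
R_T\ge\alpha_0\sum_{t<T}D_t^2+\sum_{t<T}\theta_t\xi_t(P_t)-\frac{\nu\,ns}{a},\qquad
D_t=\big\|u_t^{i(t)}-\theta_tK_*^{i(t)}x_t\big\| .
\end{equation}

An $\mathcal N(0,\sigma_\eta^2)$ variable lies in a given interval of length $\sigma_\eta$ with probability less than $1/2$. So at a warm-up step, given everything before the exploration noise is drawn, $D_t\ge\sigma_\eta/2$ with probability at least $1/2$. Apply Chebyshev's inequality to the sum of the conditionally centered indicators. With probability at least $1-\delta$, the event $D_t\ge\sigma_\eta/2$ occurs at least $T_w/2-\sqrt{T/\delta}$ times.

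By \eqref{eq:xi} and $\|y_t\|^2\le\vartheta^2c_t/\alpha_0$, we have $\E_t\xi_t(P_t)^2=\cO(1+c_t)$. Hence the martingale
\[
\sum_{t<T}\theta_t\xi_t(P_t)\,\mathbf 1\{c_0+\dots+c_t\le2\nu T\}
\]
has variance $\cO(T)$. With probability at least $1-\delta$ it is at least $-\cO(\sqrt{T/\delta})$. If the total cost is at most $2\nu T$, this martingale is the second sum in \eqref{eq:lower}, and the claim follows. Otherwise $R_T>\nu T\ge\nu T_w$.
\end{proof}

\section{Supplementary Proofs}\label{app:supp}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We follow the mixture argument of \cite{APS}. Fix a coordinate $j$ and let $b_t=\sigma_\omega^{-1}\sum_{s<t}z_s\omega_{s+1,j}$. For every $a\in\mathbb R^d$, Assumption~\ref{as:noise} makes $\exp(a^\top b_t-\frac12\|a\|^2_{V_t-\lambda I})$ a supermartingale started at $1$. Its average over $a\sim\mathcal N(0,\lambda^{-1}I)$ is $\exp(\frac12\|b_t\|^2_{V_t^{-1}}-\frac12\ell_t)$.

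By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $n/\delta$ with probability at most $\delta/n$. Outside that event, $\|b_t\|^2_{V_t^{-1}}\le2\log(n/\delta)+\ell_t$ for all $t$. Taking a union bound and summing over $j$, we get with probability at least $1-\delta$ that
\[
\Big\|V_t^{-1/2}\sum_{s<t}z_s\omega_{s+1}^\top\Big\|_F\le g(\ell_t)\quad\text{for all }t .
\]
Finally, $V_t^{1/2}(\hat\Theta_t-\Theta_*)=V_t^{-1/2}\sum_{s<t}z_s\omega_{s+1}^\top+\lambda V_t^{-1/2}(\Theta_0-\Theta_*)$. The first term vanishes at $t=0$, and the second has Frobenius norm at most $\sqrt\lambda\,\epsilon=\sqrt{r_0}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tuning}]
In our notation, \cite{CL} prescribes $\lambda=16\kappa^{10}\sqrt d\,\bar\mu$, where
\begin{gather*}
\bar\mu=\bar r+(1+\bar r)\vartheta\sqrt{\bar v},\qquad \bar v=(1+2\Upsilon)T,\qquad
\Upsilon=3200\,\kappa^6n\sigma_\omega^2\chi^{-2}\log(T/\delta),\\
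\bar r=8n\sigma_\omega^2\big(2\log(n/\delta)+(1+2\Upsilon)\log T+(m-1)\log\bar v\big)+2\lambda\epsilon^2 .
\end{gather*}
Since $T\ge\kappa^4\ge4n^2$, we have $L\le2\log(T/\delta)$ and $(1+2\Upsilon)\log T\ge\log\bar v$. The first of these, with $\|x_0\|^2\le Tw^2$, gives
\[
v\le T+8\kappa^{10}Tw^2\le(1+\kappa^4\Upsilon)T\le\kappa^4\bar v,
\]
and so $v/\lambda\le\bar v$. The second, with $d\le2nm\le\kappa^2m$, then gives $\rho\le2\kappa^2\bar r$. Therefore $\mu_*\le2\kappa^4\bar\mu$ and $4\kappa^6\mu_*\le8\kappa^{10}\bar\mu\le\lambda$.
\end{proof}

\end{document}
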